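# How many installments are needed to schedule divisible loads on a linear network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallet, Robert, and Vivien showed that, when costs are linear, no schedule with finitely many installments minimizes the makespan of divisible loads on a heterogeneous chain. We measure the loss in the model of their linear program: one-port communications, each installment forwarded before the next is received, a fixed order of the loads, and all processors initially available. On $m$ processors and for any number of loads, allowing only $Q$ installments per load costs at most a factor $1+\lfloor m/2\rfloor/Q$, and this is the exact worst case. On a fixed instance, the loss never decreases faster than exponentially in $Q$. Outside an algebraic hypersurface of instances, it does decrease exponentially. For a single load we classify all platforms: the loss is $\Theta(1/Q)$ if the smallest of $m$ explicit throughput bounds is attained at least twice, and $e^{-\Theta(Q)}$ otherwise.

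**Keywords:** scheduling, divisible loads, linear networks, multiple installments, linear programming.

## 1 Introduction

Gallet, Robert, and Vivien [7, 8] revisited the problem of Min, Veeravalli, and Barlas [11], in which several divisible loads are distributed along a heterogeneous chain of processors. They gave a linear program that finds the best schedule for prescribed numbers of installments. Their main theorem states that, with linear costs, every finite schedule can be improved. It does not say by how much, although the simulations of [8] suggest that a few installments come very close to the optimum.

Quantitative results exist in other settings. Multi-installment strategies have been analyzed on stars [1, 2] and on homogeneous arrays and meshes [4]. With two processors and one load, the problem reduces to two-machine lot streaming, where geometric sizes are optimal [10]. We know of no corresponding bounds for optimal schedules on heterogeneous chains.

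In this note, we first strengthen the theorem of [7] into a lower bound on the loss, valid for every instance. We then find the exact worst-case loss of $Q$ installments per load. Next, we show that for almost every instance $\Theta(\log(1/\varepsilon))$ installments per load are necessary and sufficient to come within $\varepsilon$ of the best makespan, with constants depending on the instance. Finally, for a single load, we determine which platforms converge exponentially.

Two of our tools come from elsewhere. Writing a makespan as a longest path is standard in lot streaming [9]. Showing that a long trajectory stays near a steady state, by a telescoping inequality, is the method of turnpike theory [5, 6]. We apply it to the dual of the linear program.

Section 2 sets up the model and Section 3 treats two small cases. The results are stated in Section 4 and extended in Section 5. Section 6 concludes, and the proofs of the theorems are in the appendices.

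## 2 Problem and Notations

There are $m\ge2$ processors $P_1,\dots,P_m$, all available at time 0, and link $i$ joins $P_i$ to $P_{i+1}$. A unit of computation takes time $w_i$ on $P_i$, and a unit of data takes time $z_i$ on link $i$. Processor $P_1$ holds $N$ loads, distributed in a fixed order. Load $n$ has volumes $V_{comm}(n)$ and $V_{comp}(n)$. All these numbers are positive.

Load $n$ is sent in $Q_n\ge1$ installments. We number all installments consecutively, from $1$ to $K=\sum_nQ_n$. An installment of load $n$ is a vector $\gamma\geq 0$, where $\gamma_k$ is the fraction of the load given to $P_k$. The fractions of each load sum to 1. The times needed on link $i$ and on $P_k$ are
$$y_i(\gamma)=z_iV_{comm}(n)\sum_{k>i}\gamma_k,\qquad c_k(\gamma)=w_kV_{comp}(n)\gamma_k,$$
and we set $y_m=0$.

Let $(i,j)$ be the message of installment $j$ on link $i$. We use the constraints of the linear program of [7]:

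- message $(i,j)$ starts after the end of $(i-1,j)$, $(i,j-1)$, and $(i+1,j-1)$, when these exist;
- each processor computes its shares in order, and for $k\ge2$ its $j$th share starts after the end of $(k-1,j)$.

As in that program, the constraints also apply to empty messages and shares. Operations start as early as possible, so a schedule is determined by its installments.

Let $T_Q$ be the smallest makespan with **at most** $Q$ installments per load, and let $T_\infty=\inf_QT_Q>0$. The *loss* is $T_Q-T_\infty$.

### Paths

We introduce the *port states* $\pi_1,\dots,\pi_{m-1}$ and the *computing states* $\kappa_2,\dots,\kappa_m$. The *position* of a state is its index. State $\pi_s$ stands for the port of $P_{s+1}$, which serves links $s$ and $s+1$. Define the linear forms
$$A_{\pi_s}=y_s+y_{s+1},\qquad A_{\kappa_k}=c_k,\qquad U_r=\sum_{i<\text{position of }r}y_i .$$
The allowed *moves* are
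$$\pi_s\to\pi_{s'}\ \ (s'\ge s-1),\qquad \pi_s\to\kappa_k\ \ (k\ge s+1),\qquad \kappa_k\to\kappa_k .$$
On installment $\gamma$, the move $r\to r'$ has *weight*
$$A_{r'}(\gamma)+U_{r'}(\gamma)-U_r(\gamma).\tag{1}$$
For the three kinds of moves, this equals $y_s+\dots+y_{s'+1}$, $y_s+\dots+y_{k-1}+c_k$, and $c_k$, respectively. A *path* $r_0,\dots,r_K$ makes one move on each installment. Its weight is the sum of the weights of its moves.

**Lemma 1.** *The makespan is the maximum of the total computing time of $P_1$ and of the weights of all paths.*

*Proof.* Let $t_j(\pi_s)$ be the end of message $(\min(s+1,m-1),j)$. Let $t_j(\kappa_k)$ be the end of the $j$th share of $P_k$, and set $t_0=0$. By induction on $i$, message $(i,j)$ ends at
$$\max_{s\le i}\bigl(t_{j-1}(\pi_s)+y_s(\gamma^j)+\dots+y_i(\gamma^j)\bigr).$$
Hence $t_j(r')$ is the maximum, over allowed moves $r\to r'$, of $t_{j-1}(r)$ plus the weight of the move. Every message is followed by a computation, so the makespan is the larger of $\max_rt_K(r)$ and the completion time of $P_1$. ∎

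## 3 An illustrative example

### 3.1 Two processors

Take $m=2$ and one load. Write $a=z_1V_{comm}(1)$, $b=w_2V_{comp}(1)$, and $\theta=\min(a/b,b/a)$. Suppose that the whole load goes to $P_2$, in $K$ installments growing geometrically with ratio $b/a$, as in [10]. The makespan is then
$$\max(a,b)\left(1+\frac1{G_K}\right),\qquad G_K=\theta^{-1}+\theta^{-2}+\dots+\theta^{-K}.\tag{2}$$
No schedule that sends the whole load does better than $\max(a,b)$. After sharing the load optimally with $P_1$, the loss is therefore $O(1/G_K)$. This bound is exponentially small if $a\ne b$, and of order $1/K$ if $a=b$.

### 3.2 Four processors

On longer chains, cutting an installment can be harmful. Take $z=(1,1,10)$, unit times $w_2=11$ and $w_3=w_4=1$, and a load of 12 units. The first installment carries one unit for $P_2$ and one for $P_4$. The second carries ten units for $P_2$. It crosses link 1 during $[3,13]$, while link 3 carries the first one, and the makespan is 123.

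Now halve the first installment. The second half cannot cross link 2 before time $6.5$. The ten units then cross link 1 during $[7,17]$, and the makespan becomes 127.

The proof in [7] uses the assertion that halving an installment delays no completion time. The example shows that this fails for general schedules under the constraints of Section 2. Our proofs do not rely on that assertion, or on the theorem of [7].

## 4 The loss caused by finitely many installments

### 4.1 A lower bound for every instance

Let $a_n=z_1V_{comm}(n)$, $b_n=w_2V_{comp}(n)$, and $\theta=\min_n\min(a_n/b_n,b_n/a_n)$. Define $G_K$ as in (2).

**Theorem 1.** *For every instance there is $c>0$ such that every schedule with $K$ installments in total has makespan at least $T_\infty+c/G_K$. In particular,*
$$T_Q-T_\infty\ge \frac{c\,\theta^{NQ}}{NQ}.$$

This contains the theorem of [7]. By Section 3.1, the order $1/G_K$ is attained for every value of $\theta$. The proof, in Appendix A, refines only installments that stop at $P_2$.

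### 4.2 The worst case

**Theorem 2.** *For every instance and every $Q\ge1$,*
$$T_Q\le\left(1+\frac{\lfloor m/2\rfloor}{Q}\right)T_\infty .$$
*For all $m\ge2$, $N\ge1$, and $Q\ge1$, this factor is the supremum of $T_Q/T_\infty$ over the instances with $m$ processors and $N$ loads.*

The factor does not depend on the speeds or on the number of loads. In Appendix B we merge a block of consecutive installments in $Q$ different ways and average the results.

### 4.3 Almost every instance

Fix a load. Let $A$ and $U$ be the matrices whose entries $(k,r)$, for $2\le k\le m$, are the values of $A_r$ and $U_r$ on the installment giving the whole load to $P_k$.

Consider a probability vector $M$ on $\{2,\dots,m\}$, with support $D$, and a number $\nu>0$. Put
$$g_r=(M^{\mathsf T}A)_r-\nu,\qquad R=\{r:g_r=0\}.$$
Thus $R$ is the set of resources occupied for exactly $\nu$ time units when the load is shared according to $M$. The pair $(M,\nu)$ is *regular* if, for every complex $\zeta\ne0$, the following system has only the solution $e=0$:
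$$
\begin{aligned}
(Ae+(1-\zeta)Ue)_k&=0\quad(k\in D),&\qquad e(r)&=0\quad(r\notin R),\\
(1-\zeta)\,e(\kappa_k)&=0\quad(2\le k\le m),&\qquad \textstyle\sum_re(r)&=0 .
\end{aligned}\tag{3}
$$
The load is *regular* if all pairs are. This depends only on the platform and on the ratio $\rho_n=V_{comp}(n)/V_{comm}(n)$. For $m=2$, it means $a_n\ne b_n$.

**Theorem 3.**

*(a) If all loads are regular, there are $C>0$ and $q\in(0,1)$, depending only on the platform and on the ratios $\rho_n$, such that*
$$T_Q-T_\infty\le C\,q^Q\sum_nV_{comm}(n)\qquad(Q\ge1).$$

*(b) For each $m$ there is a nonzero polynomial $F_m$ such that load $n$ is regular whenever $F_m(z_1,\dots,z_{m-1},\rho_nw_2,\dots,\rho_nw_m)\ne0$.*

With Theorem 1, this gives $T_Q-T_\infty=e^{-\Theta(Q)}$ outside an algebraic hypersurface of instances. The proof, in Appendix C, stretches a dual solution for $Q$ installments into a dual solution for any larger number, at an exponentially small cost.

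### 4.4 A single load

Theorem 3 leaves out some natural platforms, such as long homogeneous chains. For a single load we can treat them all. Absorb the volumes into the $w_i$ and $z_i$. Put $\Lambda_1=0$, $\Lambda_i=\sum_{k=2}^i1/w_k$, and
$$h_1=\frac1{z_1},\qquad h_i=\frac{1+z_{i-1}\Lambda_{i-1}+z_i\Lambda_i}{z_{i-1}+z_i}\quad(1<i<m),\qquad h_m=\Lambda_m .$$
These are steady-state bounds, in the spirit of [1], on the throughput of $P_2,\dots,P_m$.

**Theorem 4.** *Let $N=1$ and $h=\min_ih_i$. Then $T_\infty=1/(h+1/w_1)$, and as $Q\to\infty$,*
$$T_Q-T_\infty=\begin{cases}e^{-\Theta(Q)}&\text{if exactly one index $i$ has $h_i=h$,}\\ \Theta(1/Q)&\text{otherwise.}\end{cases}$$

For instance, a homogeneous chain converges slowly exactly when $w/z=1$ or $w/z=2m-3$. The proof is in Appendix D.

## 5 Possible extensions

Suppose that $P_k$ can only compute from a date $\tau_k\ge0$. In Lemma 1, we add $\tau_1$ to the time of $P_1$, and $\tau_k$ to the paths starting in $\kappa_k$. The upper bounds of Theorems 2 and 3 remain valid, because their proofs preserve the first state of a path or its distribution. Theorem 1 does not: if $\tau_m$ is large enough, one installment per load achieves the makespan $\tau_m$.

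The authors of [7] suggest adding latencies to the chain model. Suppose that each message takes an additional time $\lambda$. A path contains at most $2K+m$ messages, so the optimal makespan lies between $T_\infty$ and $T_Q+(2NQ+m)\lambda$, for every $Q$. On a fixed instance, as $\lambda\to0$, Theorem 2 with $Q$ of order $\lambda^{-1/2}$ gives an excess $O(\sqrt\lambda)$ over $T_\infty$. If all loads are regular, Theorem 3 gives $O(\lambda\log(1/\lambda))$.

## 6 Conclusion

The linear model has no finite optimal schedule, but its optimum is easy to approach. A relative error $\varepsilon$ never requires more than $\lceil\lfloor m/2\rfloor/\varepsilon\rceil$ installments per load. For almost every instance, the number required has order $\log(1/\varepsilon)$.

We have not determined the exact base of the exponential. Also, for several loads that are not all regular, we only place the loss between the bounds of Theorems 1 and 2.

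## Appendix A. Proof of Theorem 1

Take a schedule $\mathcal S$ with $K$ installments and makespan $T$. Write
$$\alpha_j=y_1(\gamma^j),\qquad\varphi_j=y_2(\gamma^j),\qquad\beta_j=c_2(\gamma^j),\qquad\Phi_j=\sum_{i\le j}\varphi_i,\qquad Y_1=\sum_j\alpha_j .$$
Let $B=\max_nb_n/(z_2V_{comm}(n))$, or $B=0$ if $m=2$. Data that occupy link 2 for a time $\varphi$ would take $P_2$ at most $B\varphi$ to compute.

**The slack of $P_2$.** For $0\le j\le K$, put
$$\sigma_j=T-\sum_{i\le j}(\alpha_i+\varphi_i)-\sum_{i>j}\beta_i .$$
The path that stays in $\pi_1$ and moves to $\kappa_2$ on installment $j$ shows that $\alpha_j\le\sigma_{j-1}$. We also have
$$\sigma_j=\sigma_{j-1}-\alpha_j-\varphi_j+\beta_j,\qquad\theta\alpha_j-B\varphi_j\le\beta_j\le\alpha_j/\theta .$$
It follows that
$$\theta\sigma_{j-1}-(1+B)\varphi_j\le\sigma_j\le\sigma_{j-1}/\theta .$$
Iterating gives $\sigma_i\le\theta^{-|i-j|}(\sigma_j+(1+B)\Phi_j)$ for $0\le i,j<K$. Since $Y_1\le\sum_{i<K}\sigma_i$, we obtain
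$$\sigma_j\ge Y_1/G_K-(1+B)\Phi_j\qquad(0\le j<K).\tag{4}$$

**A new schedule.** Set
$$\delta=\frac{\theta Y_1}{3(1+B)G_K}.$$
Let $J$ be the first index with $\Phi_J>\delta$, or $J=K+1$ if there is none. We modify $\mathcal S$ in three steps, keeping the total share of $P_1$ in each load.

1. In the installments $j<J$, everything sent on link 1 is reassigned to $P_2$.
2. If $J\le K$, installment $J$ is cut in two. The first part contains the share of $P_2$ and a fraction $(\delta-\Phi_{J-1})/\varphi_J$ of each share of $P_3,\dots,P_m$. All of this is assigned to $P_2$. The second part, the *remainder*, contains the rest.
3. The installments of step 1 and the first part of step 2 form the *prefix*. Each of them is cut into two equal halves.

The prefix uses only link 1, and the work of $P_2$ has grown by at most $B\delta$. We claim that every path now weighs at most $T-\delta$.

First consider a path that is in $\kappa_2$ at the end of the prefix. We may assume that it enters $\kappa_2$ on some move, since starting in $\kappa_2$ weighs no more than entering it from $\pi_1$ on the first move. Suppose that it enters on one half of a prefix installment that comes from installment $j$. Before halving, that installment had communication time $\alpha'\le\alpha_j\le\sigma_{j-1}$ and computing time $\beta'\ge\theta\alpha'$. The path weighs at most
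$$\sum_{i<j}\alpha_i+\alpha'-\tfrac12\min(\alpha',\beta')+\sum_{i\ge j}\beta_i+B\delta\ \le\ T-\tfrac\theta2\sigma_{j-1}+B\delta .$$
Since $\Phi_{j-1}\le\delta$, inequality (4) gives $\frac\theta2\sigma_{j-1}\ge(1+B)\delta$. The claim follows for this path.

Any other path collects on the prefix at most the time of link 1. If $J=K+1$, it weighs no more than the path that stays in $\pi_1$ and enters $\kappa_2$ on the last move, and we are done.

If $J\le K$, we can make the path stay in $\pi_1$ throughout the prefix without decreasing its weight. The remainder gives nothing to $P_2$. So if the path moves to $\kappa_2$ on the remainder, we can postpone that move to the next installment, or drop it if there is none. The path now moves on the remainder from $\pi_1$ to a state $r'\ne\kappa_2$, and this move uses links 1 and 2.

Compare it with the path of $\mathcal S$ that stays in $\pi_1$, moves to $r'$ on installment $J$, and continues in the same way. The time on link 1 is the same. The time on link 2 is smaller by $\delta$, and no other term is larger. This proves the claim.

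**Relieving $P_1$.** Let $B'=\sum_n(a_n+b_n)$ and $\eta=\delta/(T+B')$. Transfer a fraction $\eta$ of every share of $P_1$ to $P_2$. Each path gains at most $\eta B'$, and $P_1$ finishes by $(1-\eta)T$. The new makespan is at most $T-\delta T/(T+B')$. Hence
$$T-T_\infty\ge\frac{T_\infty}{T_\infty+B'}\cdot\frac{\theta Y_1}{3(1+B)G_K}.\tag{5}$$

It remains to bound $Y_1$. Let $T_0=w_1\sum_nV_{comp}(n)$. We have $T_0>T_\infty$, since $P_2$ can take a small fraction of each load. The work of $P_1$ gives
$$T\ge T_0-Y_1\max_n\frac{w_1V_{comp}(n)}{a_n}.$$
So either $T-T_\infty\ge(T_0-T_\infty)/2$, or $Y_1$ is at least a positive constant of the instance. As $G_K\ge1$, the theorem follows in the first case directly, and in the second from (5). ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** Take a schedule of makespan $T$, and let $Y=y_1+\dots+y_{m-1}$. Loads with at most $Q$ installments are left unchanged. Consider a load with installments $\gamma^1,\dots,\gamma^{Q+d}$, where $d\ge1$, and let $\Gamma$ be their sum.

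For $1\le p\le Q$, put $\Delta^p=\gamma^{p+1}+\dots+\gamma^{p+d}$ and form the sequence
$$\mathcal S_p=(\gamma^1,\dots,\gamma^{p-1},\ \gamma^p+\Delta^p,\ \gamma^{p+d+1},\dots,\gamma^{Q+d}).$$
It has $Q$ terms, with sum $\Gamma$. We replace the installments of the load by the termwise average of $\mathcal S_1,\dots,\mathcal S_Q$.

Let $r_0,\dots,r_Q$ be a path across the new installments. For each $p$, repeating $r_p$ another $d$ times gives a path across the old installments, with the same endpoints. Let $\ell_p$ be its weight. By (1), the weight of $r_0,\dots,r_Q$ on $\mathcal S_p$ is
$$\ell_p+U_{r_p}(\Delta^p)-U_{r_{p-1}}(\Delta^p).$$
We have $\Delta^p-\Delta^{p+1}=\gamma^{p+1}-\gamma^{p+d+1}$, and $0\le U_r\le Y$ on nonnegative vectors. Therefore
$$
\begin{aligned}
\sum_{p=1}^Q\bigl(U_{r_p}(\Delta^p)-U_{r_{p-1}}(\Delta^p)\bigr)
&=U_{r_Q}(\Delta^Q)-U_{r_0}(\Delta^1)+\sum_{p=1}^{Q-1}U_{r_p}(\Delta^p-\Delta^{p+1})\\
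&\le Y(\Delta^Q)+\sum_{p=1}^{Q-1}Y(\gamma^{p+1})\ \le\ Y(\Gamma).
\end{aligned}
$$
The weight on the averaged installments is thus at most $\max_p\ell_p+Y(\Gamma)/Q$.

Since endpoints are preserved, the old paths chosen for successive loads can be concatenated. The work of $P_1$ is unchanged. So the makespan increases by at most $1/Q$ times the total communication time. The $\lfloor m/2\rfloor$ states $\pi_1,\pi_3,\dots$ cover all links, and each constant path weighs at most $T$. The total communication time is therefore at most $\lfloor m/2\rfloor T$. Letting $T$ tend to $T_\infty$ proves the bound.

**Tightness.** Let $0<\varepsilon\le1/N$. Take $z_i=1$ for odd $i$ and $z_i=\varepsilon$ for even $i$. Take $w_m=1$ and $w_k=1/\varepsilon$ for $k<m$. Both volumes of load 1 are 1, and all other volumes are $\varepsilon^2$.

Send load 1 to $P_m$ in $L$ equal installments, and keep the other loads on $P_1$. The terms $U_r$ in (1) telescope, so the makespan is at most $1+\varepsilon+m/L$. Hence $T_\infty\le1+\varepsilon$, and the upper bound gives $T_Q\le2m$.

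In a schedule achieving $T_Q$, processor $P_m$ therefore receives a fraction $X\ge1-2m^2\varepsilon$ of load 1. Some installment carries at least $X/Q$ of it. The path that stays in $\pi_1$ and moves to $\kappa_m$ on that installment weighs at least $X+\lfloor m/2\rfloor X/Q$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We use the $\ell^1$ norm and write $v^+=\max(v,0)$. An inequality between a vector and a number is meant componentwise.

### C.1 Dual sequences

A *dual sequence* $x_0,\dots,x_L$ consists of probability vectors on the states, such that each $(x_{j-1},x_j)$ is the pair of marginals of a random allowed move. Chaining these moves into a Markov process shows that dual sequences are exactly the sequences of marginals of random paths.

For a given load, the *cost* of step $j$ is the vector
$$Ax_j+U(x_j-x_{j-1})\ \ge\ 0 .$$
By (1), its $k$th entry is the expected weight of the move on an installment giving the whole load to $P_k$.

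Fix $Q_1,\dots,Q_N$. By Lemma 1 and the minimax theorem, the optimal makespan for these numbers equals
$$\max\ \sum_n\min\{\mu\,w_1V_{comp}(n),\ (1-\mu)\,p_n\}.\tag{6}$$
The maximum is over $\mu\in[0,1]$ and dual sequences of length $K$. Here $p_n$ is the smallest entry of the costs of the steps of load $n$.

We use three facts.

- **(F1)** A convex combination of dual sequences of equal length is a dual sequence, and costs combine linearly. A term $x$ can be repeated, and the added steps have cost $Ax$.
- **(F2)** Each $x_j(\kappa_k)$ is nondecreasing in $j$.
- **(F3)** If $x(\kappa_k)\le x'(\kappa_k)$ for all $k$, there is a dual sequence of length $m$ from $x$ to $x'$ that stays within distance $\|x-x'\|$ of $x'$.

For (F3), leave the common mass $\min(x,x')$ in place. The surplus of $x$ lies on port states. It reaches $\pi_1$ in at most $m-2$ moves, and one more move takes it anywhere.

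### C.2 A local estimate

**Lemma 2.** *Let $(M,\nu)$ be a regular pair. For every large enough integer $H$ there is $C_1$ with the following property. Let $x_{j-H},\dots,x_{j+H}$ be a dual sequence of diameter at most $d$, with all costs at least $p$. Let $x^*$ be a probability vector and $v$ a real number such that*

1. *$(Ax^*)_k=p+v$ for all $k\in D$;*
2. *$g_r\,(x_i(r)-x^*(r))\le0$ for all states $r$ and all $i$ with $|i-j|\le H$.*

*Then $\|x_j-x^*\|\le C_1v^++d/4$.*

*Proof.* Put $e_i=x_i-x^*$ and $s_i=Ae_i+U(e_i-e_{i-1})$. For $k\in D$ we have $s_{i,k}\ge-v$, and hence $|s_{i,k}|\le s_{i,k}+2v^+$. The entries of $e_i$ sum to zero, so condition 2 gives
$$M^{\mathsf T}Ae_i=-\sum_r|g_r|\,|e_i(r)| .$$
Summing over $a<i\le b$, we find
$$\sum_{a<i\le b}\Bigl(\sum_{k\in D}M_k|s_{i,k}|+\sum_r|g_r|\,|e_i(r)|\Bigr)\le2(b-a)v^++M^{\mathsf T}U(x_b-x_a).$$
By (F2), we also have $\sum_{a<i\le b}\sum_k|e_i(\kappa_k)-e_{i-1}(\kappa_k)|\le\|x_b-x_a\|$.

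Let $\omega_i$ be the vector of left-hand sides of (3), evaluated on the sequence $(e_i)$ with $\zeta$ acting as the shift $(\zeta e)_i=e_{i-1}$. The two inequalities give
$$\sum_{a<i\le b}\|\omega_i\|\le C\bigl((b-a)v^++\|x_b-x_a\|\bigr).$$
Here and below, $C$ denotes constants independent of $H$.

By regularity, the maximal minors of the matrix of (3) have no common nonzero root. By Bézout's identity, some polynomial combination of these minors is a power of $\zeta$. Taking adjugates, the matrix has a left inverse whose entries are Laurent polynomials in $\zeta$. So, for some fixed $\ell\geq1$, the vector $e_i$ is a fixed linear function of the $\omega_{i'}$ with $|i'-i|<\ell$. Consequently,
$$\sum_{a+\ell\le i\le b-\ell}\|e_i\|\le C\bigl((b-a)v^++\|x_b-x_a\|\bigr).\tag{7}$$

Let $H\ge4\ell$, and apply (7) to the whole sequence. By averaging, there are $a\in[j-H+\ell,j-\ell]$ and $b\in[j+\ell,j+H-\ell]$ with
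$$\|e_a\|+\|e_b\|\le C(v^++d/H).$$
Applying (7) to these $a$ and $b$ gives $\|e_j\|\le C(Hv^++d/H)$. It suffices to take $H\ge4C$. ∎

### C.3 Stretching a dual sequence

**Lemma 3.** *For a regular load there are $C>0$ and $q\in(0,1)$ with the following property. If a dual sequence of length $Q$ has all costs at least $p$, then for every $L\ge Q$ there is a dual sequence of length $L$, with the same endpoints, whose costs are all at least $p-Cq^Q$.*

*Proof.* Costs are nonnegative and bounded. We may therefore assume that $p\ge0$ and, by enlarging $C$, that $Q$ is large.

Group the pairs $(M,\nu)$ by the support of $M$ and the signs of the $g_r$. There are finitely many groups, and we fix one representative of each. Choose $H\ge m$ and $C_1$ so that Lemma 2 holds for all representatives.

**Nested windows.** Let $o=\lfloor Q/2\rfloor$ and $W=\lfloor o/H\rfloor$. For $1\le i\le W$, let $I_i=[o-iH,o+iH]$, and let $d_i$ be the diameter of $\{x_j:j\in I_i\}$. Let $\mathcal B_i$ be the set of probability vectors $x$ with
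$$x_{o-iH}(\kappa_k)\le x(\kappa_k)\le x_{o+iH}(\kappa_k)\qquad(2\le k\le m).$$
By (F2), these sets increase with $i$, and $x_j\in\mathcal B_i$ for $j\in I_i$. Define
$$v_i=\max_{x\in\mathcal B_i}\min_k(Ax)_k-p,$$
and let $x_i^*$ be a maximizer. The sequence $v_i$ is nondecreasing.

The optimality conditions of this linear program provide a probability vector $M$, and a multiplier $\nu$ for the constraint $\sum_rx(r)=1$, such that:

- $(Ax_i^*)_k=p+v_i$ on the support of $M$;
- $g_r\le0$ on port states;
- $x_i^*(r)$ is at its lower bound if $g_r<0$, and at its upper bound if $g_r>0$. For a port state, the lower bound is 0.

In particular, $\nu\ge(M^{\mathsf T}A)_{\pi_1}>0$. These conditions depend only on the group of $(M,\nu)$, so they hold for its representative.

For $i\ge2$, Lemma 2 gives $\|x_j-x_i^*\|\le C_1v_i^++d_i/4$ for all $j\in I_{i-1}$. Hence
$$d_{i-1}\le2C_1v_i^++d_i/2,\qquad\|x_j-x_i^*\|\le C_1v_i^++2d_i\quad(j\in I_i).\tag{8}$$
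Put $i_0=\lceil W/2\rceil$. There are two cases.

**Case 1: $v_{i_0}\le0$.** Then (8) gives $d_1\le2^{2-i_0}$. The cost of step $o$ shows that $Ax_o\ge p-Cd_1$. Repeating $x_o$ gives the required sequence.

**Case 2: $v_{i_0}>0$.** For $i_0\le i\le W$, define a dual sequence $x^{(i)}$ of length $Q$ as follows. It agrees with $x$ outside $I_i$ and at the two ends of $I_i$. It goes to $x_i^*$ during the first $m$ steps of $I_i$, stays there, and leaves during the last $m$ steps. Both transitions are given by (F3).

Call *shell $i$* the set of steps that lie in $I_i$ but not in $I_{i-1}$. The costs of $x^{(i)}$ are at least $p$ outside $I_i$, and at least $p+v_i$ in $I_{i-1}$. By (F3) and (8), they are at least $p-C(v_i+d_i)$ in shell $i$.

For $i>W$, set $v_i=V$, where $V$ is the maximum of 1 and the entries of $A$. The sequence $v_i$ remains nondecreasing. Iterating (8) from $d_W\le2$ shows that, for a constant $C_2$, the costs of $x^{(i)}$ in shell $i$ are at least
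$$p-C_2\sum_{l\ge0}2^{-l}v_{i+l}.$$

Choose $t\in[1/2,1)$ with $t/(1-t)\ge2C_2$. For every $l_0\ge0$,
$$C_2\sum_{l\ge l_0}2^{-l}\le\frac{t^{l_0+1}}{1-t}\le\sum_{l\ge\max(l_0,1)}t^l .$$
The sequence $(v_{i+l})_{l\geq0}$ is nonnegative, nondecreasing, and eventually constant. Summation by parts therefore yields
$$C_2\sum_{l\ge0}2^{-l}v_{i+l}\le\sum_{l\ge1}t^lv_{i+l}.\tag{9}$$

Now average the sequences $x^{(i)}$ with weights $t^i/Z$, where $Z=\sum_{i=i_0}^Wt^i$. In shell $i$, for $i_0\le i\le W$, inequality (9) shows that the costs of the average are at least
$$p+\frac1Z\Bigl(\sum_{i<i'\le W}t^{i'}v_{i'}-\sum_{i'>i}t^{i'}v_{i'}\Bigr)\ \ge\ p-\frac{V\,t^{W+1-i_0}}{1-t}.$$
All other costs are at least $p$. The average is constant on $I_{i_0-1}$, so it can be lengthened there without lowering the smallest cost.

Both $i_0$ and $W-i_0$ grow linearly with $Q$. This proves the lemma. ∎

### C.4 Proof of (a)

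Take any numbers of installments $L_1,\dots,L_N$, and put $Q_n=\min(L_n,Q)$. Choose a maximizer of (6) for the numbers $Q_n$. Its value is at least $T_Q$.

Apply Lemma 3 to the part of the dual sequence belonging to each load with $L_n>Q$. The endpoints are preserved, so the parts still fit together. The matrices of load $n$ are $V_{comm}(n)$ times matrices that depend only on the platform and on $\rho_n$. Thus $p_n$ decreases by at most $Cq^QV_{comm}(n)$.

By (6), every schedule with the numbers $L_n$ has makespan at least $T_Q-Cq^Q\sum_nV_{comm}(n)$. Taking the infimum over all $L_n$ proves (a). ∎

### C.5 Proof of (b)

Normalize $V_{comm}=1$ and absorb $\rho_n$ into the $w_k$. We first prove regularity when $z_1,\dots,z_{m-1},w_2,\dots,w_m$ are algebraically independent over $\mathbb Q$.

Fix a pair $(M,\nu)$. Write $e_i=e(\pi_i)$, with $e_0=0$, so that
$$(Ae)_k=\sum_{i<k}z_i(e_{i-1}+e_i)+w_k\,e(\kappa_k).$$
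Since $\nu>0$, a state $\kappa_k\in R$ has $k\in D$, and a state $\pi_i\in R$ has $i<\max D$.

**Step 1: the submatrix $A_{D,R}$ has independent columns.** The system $\widetilde M^{\mathsf T}A_{D,R}=(1,\dots,1)$ has a positive real solution. By density, it has a positive solution in the field $\mathbb Q(z,w)$.

Let $e$ be a kernel vector of $A_{D,R}$. Differentiate the system formally with respect to any parameter, and multiply by $e$. This gives $\widetilde M^{\mathsf T}(\partial A_{D,R})e=0$.

Differentiation in $w_k$ gives $\widetilde M_ke(\kappa_k)=0$, so $e$ vanishes on computing states. If $i$ were the first index with $e_i\ne0$, differentiation in $z_i$ would give $e_i\sum_{k>i}\widetilde M_k=0$, which is impossible. Hence $e=0$. This settles $\zeta=1$.

**Step 2: for $\zeta\ne0,1$, a nonzero solution forces $\zeta$ to be algebraic.** Suppose that $e\ne0$ solves (3). It is supported on port states and has sum zero. Thus $S=\{i:e_i\ne0\}$ has at least two elements. Put $E_i=\sum_{l\le i}e_l$, with $E_i=0$ for $i\le0$.

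Write $D=\{k_1<k_2<\cdots\}$ and $k_0=1$. Divide the links below $\max D$ into the *segments* $[k_{l-1},k_l-1]$. Subtracting consecutive rows of (3) gives
$$\sum_{i\in J}z_i(\zeta E_i-E_{i-2})=0\qquad\text{for each segment }J.\tag{10}$$
After the same row operations on $A_{D,R}$, the column of $\pi_i$ involves only the segments containing link $i$ or link $i+1$.

Call $b$ a *bridge* if links $b$ and $b+1$ lie in two different segments. Let $s=\min S$ and $s'=\max S$. If $s$ were a bridge, the segment ending at $s$ would give $z_s\zeta e_s=0$. If $s'$ were a bridge, the segment starting at $s'+1$ would give $z_{s'+1}e_{s'}=0$. So neither is a bridge.

Some bridge between $s$ and $s'$ lies outside $S$. Otherwise the columns of $s$, of $s'$, and of these bridges would outnumber the segments they involve, contrary to Step 1. Let $u$ be the first such bridge. Since $e_u=0$, equations (10) split into two systems.

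- The *left system* uses the segments from the one containing $s$ to the one ending at $u$. Its unknowns are the $e_i$ with $i\in S$ and $i<u$. It involves only $z_1,\dots,z_u$.
- The *right system* uses the later segments, with $E_i$ written as $-\sum_{l>i}e_l$. Its unknowns are the $e_i$ with $i\in S$ and $i>u$. It involves only $z_{u+1},\dots,z_{m-1}$.

Each system has a nonzero solution at $\zeta$. By Step 1, each has full column rank when $\zeta$ is replaced by 1. A maximal minor of each is therefore a nonzero polynomial vanishing at $\zeta$. So $\zeta$ is algebraic over both $\mathbb Q(z_1,\dots,z_u)$ and $\mathbb Q(z_{u+1},\dots,z_{m-1})$.

If $\zeta$ were transcendental over $\mathbb Q$, the field $\mathbb Q(\zeta,z)$ would have transcendence degree at most $1+(u-1)+(m-u-2)=m-2$. This contradicts the independence of the $m-1$ numbers $z_i$. Hence $\zeta$ is algebraic over $\mathbb Q$.

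**Step 3: the contradiction.** The unknowns of the left system include those indexed by $s$ and by all bridges strictly between $s$ and $u$. These are as many as the equations, so by Step 1 there are no others. At our value of $\zeta$, the determinant is a polynomial in the $z_i$ with algebraic coefficients. It vanishes at an algebraically independent point, so it vanishes identically.

Set $z_s=1$, set $z_{b+1}=1$ for each of these bridges $b$, and set all other $z_i$ to zero. The system becomes
$$e_s=0,\qquad\zeta E_{b+1}=E_{b-1}\quad\text{for each such bridge }b,$$
and it must have a nonzero solution. Let $b$ be the first index with $e_b\ne0$ in this solution. Let $b,b+1,\dots,b'$ be the longest run of consecutive indices of unknowns starting at $b$.

Since $E_{b-1}=0\ne E_b$, the numbers $E_{b-1},\dots,E_{b'+1}$ are alternately zero and nonzero. But $E_{b'+1}=E_{b'}$, because $b'+1$ is not the index of an unknown. This contradiction proves regularity.

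**Step 4: the polynomial.** The set of positive parameters for which the load is not regular is defined by a first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem [3], it is a finite union of sets defined by polynomial equations and strict inequalities.

It contains no algebraically independent point, and such points are dense. So each nonempty piece satisfies a nontrivial equation. The product of one such polynomial per piece is $F_m$. ∎

## Appendix D. Proof of Theorem 4

Let $\widetilde T_Q$ be the best makespan with at most $Q$ installments when $P_1$ computes nothing. By homogeneity,
$$1/T_Q=1/w_1+1/\widetilde T_Q .$$
It therefore suffices to study $\widetilde T_Q-1/h$. As in (6), the optimum for exactly $Q$ installments is now the largest $p$ such that some dual sequence of length $Q$ has all costs at least $p$.

**The limit.** Let $[r]$ be the unit vector of state $r$. Define
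$$\xi^1=\frac{[\pi_1]}{z_1},\qquad\xi^m=\sum_{k=2}^m\frac{[\kappa_k]}{w_k},$$
$$\xi^i=\frac{[\pi_{i-1}]+(z_i/w_i)[\kappa_i]}{z_{i-1}+z_i}+\sum_{2\le k<i}\frac{[\kappa_k]}{w_k}\qquad(1<i<m).$$
Every entry of $A\xi^i$ equals 1, and $\xi^i$ has total mass $h_i$. The constant dual sequence $\xi^i/h$, for a minimizing index $i$, gives $\widetilde T_Q\ge1/h$.

Conversely, put $f_i=(h-\Lambda_i)^+$ and $X_k=f_{k-1}-f_k$. Then $f_m=0$, $\sum_kX_k=h$, and $w_kX_k\le1$. Under the allocation $X$, port $\pi_{i-1}$ is occupied for the time $z_{i-1}f_{i-1}+z_if_i$, where the last term is absent if $i=m$. There are three cases.

- If $f_i>0$, this time is $1+(z_{i-1}+z_i)(h-h_i)$.
- If $f_i=0$ and $i=2$, it is $h/h_1$.
- If $f_i=0$ and $i>2$, it is zero or strictly smaller than the time of the preceding port.

Thus every resource is occupied for at most one time unit. Call it *saturated* in case of equality. Distinct saturated ports correspond to distinct minimizing indices smaller than $m$.

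Now send $M=X/h$ in $Q$ equal installments. The terms $U_r$ in (1) telescope, so the makespan is at most $1/h+O(1/Q)$. This gives the formula for $T_\infty$ and the upper bound $O(1/Q)$.

**A unique minimizing index $i$.** At most one port is saturated. Let $P_d$ be the last processor used by $X$. We first arrange that, if a port is saturated, then $P_d$ is not.

Suppose that both are. Then $h=\Lambda_d$, and $d<m$, since otherwise $m$ would be a second minimizing index. Port $\pi_d$ is unused. Port $\pi_{d-1}$ is not saturated. For $d>2$, this is the third case above. For $d=2$, saturation would give $z_1=w_2$ and then $h_1=h_2=h$. We can therefore move a small amount of load from $P_d$ to $P_{d+1}$, which affects only these two ports. The saturated port is unchanged, and the last processor used is now unsaturated.

Let $M=X/h$ and $\nu=1/h$, so that $R$ is the set of saturated resources. This pair is regular. For $\zeta\ne1$, a solution of (3) is supported on at most one port and has sum zero, so it vanishes. For $\zeta=1$, if a port is saturated, the row of the last processor used makes its coordinate vanish. The rows $k\in D$ then make the computing coordinates vanish.

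Put $x^*=\xi^i/h$. Then $Ax^*=1/h$ componentwise, all $g_r\le0$, and $\sum_rg_rx^*(r)=0$. Hence $g_rx^*(r)=0$ for every $r$, and condition 2 of Lemma 2 holds for every dual sequence.

Take an optimal dual sequence of length $Q$, with smallest cost $p\ge\widetilde T_Q\ge1/h$. Lemma 2 applies with $v=1/h-p\le0$. On the nested windows of Section C.3, it gives $d_{l-1}\le d_l/2$ for $2\le l\le W$. So $d_1$ is exponentially small in $Q$. Multiplying the cost of step $o$ by $M^{\mathsf T}$, we obtain
$$\widetilde T_Q\le p\le M^{\mathsf T}Ax_o+Cd_1\le1/h+Cd_1 .$$
Theorem 1 supplies the exponential lower bound.

**Two minimizing indices $i<i'$.** Put $x=\xi^i/h$, $x'=\xi^{i'}/h$, and $s=\max(i-1,1)$. By the definition of the vectors $\xi$, the vector $x'$ is obtained from $x$ by moving a mass $\mu>0$ from $\pi_s$ to states of position larger than $s$. These moves are allowed.

For any $K\le Q$, the vectors $x_j=x+(j/K)(x'-x)$ therefore form a dual sequence. Every entry of its costs is at least $1/h$, and the entries with $k>s$ are at least $1/h+\mu z_s/K$.

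Consider a schedule with $K$ installments and makespan $\widetilde T$, in which $P_1$ computes nothing. It sends a fraction at least $1-\widetilde T\Lambda_s$ of the load beyond $P_s$. Taking the expected weight of the random path gives
$$\widetilde T\ge\frac1h+\frac{\mu z_s}{K}\,(1-\widetilde T\Lambda_s).$$
We have $\Lambda_s<h_i=h$. If $\widetilde T\le2/(h+\Lambda_s)$, the last factor is at least $(h-\Lambda_s)/(h+\Lambda_s)>0$. Otherwise $\widetilde T$ exceeds $1/h$ by a fixed positive amount. In both cases $\widetilde T-1/h\ge c/Q$, for a constant $c>0$. ∎
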